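# Linear Programming on Intersections of Fully Dynamic Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

We optimize a linear function over the intersection of $k$ polyhedra in $\mathbf{R}^3$, each defined by at most $n$ halfspaces, in expected time $O(k\log n+\log n\,(\log\log n)^4)$, while allowing halfspaces to be inserted and deleted between queries. Each polyhedron is stored separately in space $n\log^{O(1)}n$. Updates take polylogarithmic expected amortized time, provided that they are independent of the algorithm's random bits. With update time $O(n^\epsilon)$ and space $O(n^{1+\epsilon})$, the expected query time becomes $O(k\log n)$. The case $k=1$ lowers the query time for three-dimensional linear programming with polylogarithmic updates from about $\log^4 n$ to about $\log n$.

## 1 Introduction

The constraints of a linear program often come in groups that are reused from one program to the next. It then pays to preprocess each group, so that any combination of groups can be optimized without reading all of its constraints. In three dimensions a group is a convex polyhedron. Eppstein [15] showed how to optimize over the intersection of $k$ polyhedra with $n$ faces each, given their recursive decompositions [13], in expected time $O(k\log k\log n+\sqrt k\log k\log^3 n)$. Running his base case inside Clarkson's algorithms [11] gives $O(k\log n+\log k\log^3 n)$. Barba and Langerman [4] test two polyhedra for intersection in time $O(\log n)$. In these results the polyhedra are static.

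Such bounds lead to polylogarithmic algorithms for linear programs whose constraints are only inserted, or whose deletion times are announced in advance [15]. For insertions, Chan [7] achieved worst case time $o(\log^3 n)$ per operation. Unannounced deletions are harder. Agarwal and Matoušek [3] handled them in time $O(n^\epsilon)$, and Chan [8] found the first polylogarithmic solution. After later improvements [9, 18], his structure performs updates in amortized time $O(\log^4 n)$ and answers linear programming queries on a single polyhedron in time $\log^4 n\,(\log\log n)^{O(1)}$. That is the best published query bound we know for polylogarithmic updates.

We show that fully dynamic polyhedra can be intersected and optimized over more quickly than the bounds above allow even for $k$ static ones.

### 1.1 New Results

Each polyhedron has at most $n$ constraints at any time and is maintained independently of the others. A query names any $k$ polyhedra and a linear objective function. It returns the optimum over their intersection, or reports that the intersection is empty. We obtain the following bounds.

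- Queries in expected time $O(k\log n+\log n\,(\log\log n)^4)$, with insertions and deletions in expected amortized time $\log^{O(1)}n$ and space $n\log^{O(1)}n$ per polyhedron. The query time is $O(k\log n)$ once $k\ge(\log\log n)^4$.
- In particular, fully dynamic three-dimensional linear programming with those update bounds and expected query time $O(\log n\,(\log\log n)^4)$.
- For any fixed $\epsilon>0$, queries in expected time $O(k\log n)$ for every $k$, with expected amortized update time $O(n^\epsilon)$ and space $O(n^{1+\epsilon})$ per polyhedron.

All answers are exact. The update bounds assume that the updates do not depend on our random bits. Since every answer is uniquely determined, updates may depend on earlier answers. We use more space than the recursive decomposition does. The exponent in our polylogarithmic update time is a constant that we do not optimize, and it is much larger than that of [9].

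The main idea is to write a dynamic polyhedron as the intersection of a few convex hulls of *growing* point sets. We then apply Clarkson's reweighting method twice: in the primal to select hulls, and in the dual to select pieces of each hull. Both applications need to test one point against many polyhedra in total time $O(\log n)$.

Our treatment of deletions builds on Chan's ideas of pruning constraints that meet many cells and reinserting constraints near a deleted one [8]. Clarkson's method was applied to linear programming queries by Chan [6] and Ramos [20]. Our simultaneous test is a form of fractional cascading [10], and it has two close predecessors. Afshani, Nekrich and Staals [2] use the small overlay of convex surfaces for static iterated search. Iacono and Nekrich [17] use planar separators to cascade nearest neighbor searches under insertions.

## 2 Preliminaries

We use a real RAM with the usual arithmetic and bitwise operations on $O(\log n)$-bit integers. The bound $n$ is fixed in advance and exceeds a suitable constant. Choose an integer $b$ with $\log n\le b\le n$, and put
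$$m=\lceil 2\log n/\log b\rceil .$$
Then $b^m\ge n^2$, and both $m\log b$ and $m\log m$ are $O(\log n)$. We write $O^*(f)$ for $f\cdot b^{O(1)}$, with an absolute constant in the exponent. This notation absorbs powers of $m$ and $\log n$.

Let $e_1,\dots,e_4$ be the vertices of a regular tetrahedron centered at the origin, and let $\Omega$ be a symbolic, infinitely large number. We optimize within the tetrahedron $B$ with vertices $2\Omega e_j$, breaking ties lexicographically. The original program is unbounded exactly when the optimal value depends on $\Omega$. (If only the optimal face is unbounded, a finite optimum is found by optimizing in each octant and breaking ties toward the origin.) All computed numbers are rational functions of bounded degree in $\Omega$ and two later symbols, so each operation on them takes constant time.

Every input halfspace contains the unit ball around one of the points $\Omega e_j$. We split each polyhedron into four accordingly. Thus we may assume that each polyhedron has a *center* $o$ whose unit ball lies in $B$ and in all of its constraints.

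We use the following known results, all in fixed dimension.

- A *$(1/r)$-net* for weighted linear constraints is a subset such that any point satisfying it violates at most a $1/r$ fraction of the weight. A weighted random sample of size $O(r\log r)$ is such a net with probability at least $1/2$ [16].
- Given $s$ halfspaces in $\mathbf R^3$ with a known common interior point, we can intersect them in expected time $O(s\log s)$ [12]. In the same time we can preprocess them to report the $K$ halfspaces violated by a query point, or the $K$ not strictly satisfied by it, in time $O(\log s+K)$ [1].
- After $O(s\log s)$ preprocessing, an extreme point among $s$ points in $\mathbf R^3$ can be found for any direction in time $O(\log s)$ [13].
- After $s^{O(1)}$ preprocessing, the face containing a query point in an arrangement of $s$ hyperplanes can be found in time $O(\log s)$ [14].
- In time $O(s\log s)$ we can remove $O(s^{3/4})$ vertices from an $s$-vertex planar graph so that every component has at most $\sqrt s$ vertices [19].
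- A linear program with $s$ constraints can be solved in expected time $O(s)$ [21].

Consider a linear program over a bounded domain in $\mathbf R^d$, with lexicographic tie breaking. If it is feasible, some $d$ or fewer constraints determine its optimum. If not, some $d+1$ or fewer are infeasible, by Helly's theorem. Call such a set a *basis*. **The optimum of any relaxation either is the true optimum or violates a constraint of the basis.** The same holds when each constraint is a whole polyhedron.

We also need Clarkson's sampling bound [11]. Fix a subfamily $G$ of a weighted family of polyhedra, and draw $r$ members independently by weight. The expected fraction of weight violated by the optimum of $G$ and the sample is at most $(d+1)/(r+1)$, where infeasible samples count as zero. Indeed, among $r+1$ draws, only those in a fixed basis can be violated by the optimum of $G$ and the other draws.

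The next lemma is Clarkson's reweighting algorithm, stated for a test that may overlook some violations.

**Lemma 1.** *Let $K\ge2$ polyhedra be given in a bounded domain of fixed dimension $d$. Suppose that a test, applied to the optimum $x$ of any subfamily, flags only polyhedra that do not contain $x$. Suppose also that some fixed set of at most $d+1$ polyhedra meets every nonempty flagged set. Then in $O(\log K)$ expected rounds we can find an infeasible subfamily, or a subfamily whose optimum has no flags. A round uses one optimization over $O(1)$ polyhedra, one test, and $O(K)$ further time.*

**Proof:** Start with unit weights. In each round draw $8(d+1)^2$ polyhedra by weight, optimize over them, and test the result. If the flagged weight is at most a $1/(4(d+1))$ fraction of the total, double the flagged weights. By the sampling bound and Markov's inequality, a round stops or doubles with probability at least $1/2$. After $t$ doublings, some member of the fixed set has weight at least $2^{t/(d+1)}$, and the total weight is at most $Ke^{t/(4(d+1))}$. Hence $t=O(\log K)$. □

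## 3 Static Point Sets

Our base case is stated in dual form. A vector $y=(a,\beta)\in\mathbf R^4$ *excludes* a point $v\in\mathbf R^3$ if $a\cdot v>\beta$. A *hull program* on point sets $X_1,\dots,X_q$ is a feasible linear program in $d=O(1)$ variables $z$, over a bounded domain given by $O(1)$ explicit constraints. It specifies linear maps $y_j(z)\in\mathbf R^4$ and requires that $y_j(z)$ exclude no point of $X_j$. The sets are preprocessed separately, knowing only an upper bound on $d$.

We first solve hull programs with polynomial preprocessing, and then reduce the preprocessing in two steps.

**Lemma 2.** *Given $s$ weighted points and $r\ge2$, in expected time $s\,r^{O(1)}$ we can find a subset $N$ of $O(r\log r)$ points, and $O(r\log r)$ cones covering all vectors that exclude no point of $N$. For each cone, the points excluded by some vector in it, called its conflict list, carry at most a $1/r$ fraction of the weight. A cone containing a given covered vector can be found in time $O(\log r)$.*

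**Proof:** Let $N$ be a $(1/4r)$-net. Within each orthant, the vectors excluding no point of $N$ form a cone over a polytope of dimension at most three with $O(|N|)$ facets. Triangulate it. Each resulting cone has at most four generators, and any point in its conflict list is excluded by a generator. We compute the lists by brute force and resample if one is too heavy. To find a cone, we search the arrangement of the hyperplanes defining all the cones. □

The first structure precomputes every possible run of the reweighting method.

**Lemma 3.** *Point sets can be preprocessed in expected polynomial time so that a hull program on $q$ sets, each of size at most $s\ge 2$, takes expected time $O(q\log s)$.*

**Proof:** For $X_j$ we build a tree of depth $T_j=\lfloor4d\log_2|X_j|\rfloor+1$. Each node has a weighting of $X_j$, with unit weights at the root. At each node apply lemma 2 with $r=8d$. For each cone make a child, in which the weights of that cone's conflict list are doubled. The degree is constant, so the tree has polynomial size.

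A query starts at the roots and runs for $T=\max_jT_j$ rounds. Each round optimizes over the $q$ current nets in expected time $O(q)$, obtaining a point $z$. In tree $j$ it then moves to a child whose cone contains $y_j(z)$. On reaching a leaf it returns to the root.

During one descent of tree $j$, the total weight stays below $|X_j|\,2^{T_j/(4d)}$. A point is doubled whenever it is excluded, so it is excluded fewer than $T_j/(2d)$ times. There are at most $2T/T_j$ descents, so each constraint is violated in fewer than $T/d$ rounds. Some round therefore violates no basis constraint and finds the true optimum. Since every round solves a relaxation, we return the worst of the $T$ points. □

**Lemma 4.** *The query bound of lemma 3 holds with expected preprocessing time $O(|X|^{4/3})$ for each set $X$.*

**Proof:** Let $r=\lceil|X|^\delta\rceil+1$ for a small constant $\delta$. Build a tree of subsets with root $X$. A node with at most $r$ points is a leaf and is its own net. At any other node apply lemma 2 with unit weights, and make the nonempty conflict lists its children. Preprocess every net by lemma 3. The depth is at most $1/\delta$, and the total size grows by a factor $O(\log r)$ per level. The cost is $|X|\,r^{O(1)}\,O(\log r)^{1/\delta}$, which is $O(|X|^{4/3})$ for small $\delta$.

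A query begins with only the roots active. In each round it optimizes over the nets of all active nodes by lemma 3. Each active internal node of tree $j$ then activates the child for a cone containing $y_j(z)$, if there is one.

If $z$ is not the true optimum, some basis point is excluded. The deepest active node containing that point is not a leaf, and it activates a child containing the point. So $O(d/\delta)$ rounds suffice. Each round at most doubles the number of active nodes, which therefore remains $O(q)$. □

**Lemma 5.** *Each set $X$ of at most $n^2$ points can be preprocessed in expected time $O^*(|X|)$ so that a hull program on $O(1)$ sets takes expected time $O(\log n\log^2m)$.*

**Proof:** Keep only the vertices of the convex hull, and let $G$ be its planar edge graph. We build a tree of vertex sets, starting from the whole set. A node $Z$ with $|Z|\le b$ is a leaf and is its own separator. Any other node has a separator of $O(|Z|^{3/4})$ vertices, and its children are the remaining components of $G[Z]$, each of size at most $\sqrt{|Z|}$. The depth is $O(\log m)$. Preprocessing the separators by lemma 4 costs $O^*(|X|)$.

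A query again begins with the roots active. Each round optimizes over all active separators. It then uses an extreme point query in each $X_j$ to look for an excluded vertex. If no set has one, we are done. Otherwise, for each vertex found, we activate the highest inactive node containing it.

The excluded vertices of $X_j$ induce a connected subgraph, because each has an increasing path to the face maximizing $a\cdot v$. They also avoid all active separators. Hence they all lie in the newly activated node. Every round but the last thus activates a node containing a basis point. There are $O(\log m)$ rounds and $O(\log m)$ active nodes, and lemma 4 gives the bound. □

## 4 Simultaneous Searching

In this section $B$ may be any tetrahedron with an interior point $o$. We maintain sets $S_1,\dots,S_m$ of halfspaces, with $|S_l|\le2b^l$. Each halfspace has $o$ in its interior and carries a *rank* in $\{1,\dots,m\}$. An update replaces a prefix $S_1,\dots,S_t$. A query gives $x\in B$ and asks, for every $l$, for a halfspace of least rank among those in $S_l$ that $x$ violates.

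A *track* is a pair $a=(l,i)$ with $1\le l,i\le m$. For each *level* $t$ with $0\le t\le l$, the track has a set $A_t(a)$ of at most $2b^t$ halfspaces from $S_l$, all of rank at most $i$. Let $C_t(a)$ be their intersection with $B$. The set $A_l(a)$ contains all halfspaces of $S_l$ with rank at most $i$.

Let $W_t$ consist of the vertices of all intersections of one, two or three polytopes of level $t$. Then $|W_t|=O(m^6b^t)$. Since a vertex is determined by three planes, $W_t$ contains the vertices of the intersection of any nonempty collection of these polytopes.

We choose the sets from the highest level down. Give each facet of $C_t(a)$, other than those on the boundary of $B$, a weight equal to the number of points of $W_t$ on it. A point that is not a vertex of $C_t(a)$ lies on at most two facets, so the total weight is $O^*(b^t)$. Let $A_{t-1}(a)$ be a $(1/r)$-net for the halfspaces of these facets. Take $r=\Theta(b^{t-1}/\log n)$, small enough to meet the size bound, and use the empty set if $r<2$. In particular $C_0(a)=B$. In both cases:

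$(*)$ Any point of $C_{t-1}(a)$ violates facets of $C_t(a)$ of total weight $O^*(1)$.

For each $v\in W_{t'}$ and each level $t>t'$ we build a *table*. Its *entries* are the pairs $(a,F)$ such that $v\in C_{t-1}(a)$ and $F$ is a facet of $C_t(a)$ violated by $v$. By $(*)$ there are $O^*(1)$ entries, and their facets hold $O^*(1)$ points of $W_t$.

Let $g_F$ be the affine function that is $0$ on $F$ and $1$ at $v$. The table is a point location structure for the arrangement of the following planes:

- the planes $g_F=0$;
- the planes $g_F=g_{F'}$;
- for each $F$, the planes through $v$ and two points of $W_t\cap F$.

Each face of this arrangement stores three items, valid for all $x$ in the face.

1. For each $l$, a halfspace of least rank in $S_l$ among the entries violated by $x$, together with the vector of these ranks. We use $m+1$ for "none".
2. The entries satisfied by $x$, in the order in which the segment from $x$ to $v$ meets their planes. This is the order of decreasing $g_F(x)$. For each prefix of the order we store a vector $\pi$, where $\pi(l)$ is the least $i$ such that track $(l,i)$ occurs in the prefix, or $m+1$ if there is none.
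3. For each entry of item 2 whose crossing point $u$ lies in $F$, at most three points of $W_t\cap F$. Their convex hull contains $u$, and they lie in every polytope of level $t$ that contains $u$.

To justify item 3, let $C$ be the intersection of all polytopes of level $t$ containing $u$. Then $C\cap F$ is a face of $C$ of dimension at most two, and three of its vertices suffice.

The same choice works throughout the face of the arrangement. As $x$ varies there, $u$ stays in one face of the arrangement of lines spanned by $W_t\cap F$. The convex hull of any subset of $W_t\cap F$ is a union of such faces. The chosen triangle, the facet $F$, and every set $F\cap C_t(a')$ are hulls of this kind.

**Lemma 6.** *The structure has size $O^*(1+\sum_l|S_l|)$, and $S_1,\dots,S_t$ can be replaced in expected time $O^*(b^t)$.*

**Proof:** A level and the tables of its points depend only on its own set $S_l$ and on higher levels. So we rebuild levels $t,t-1,\dots,0$.

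We obtain each set $W_{t'}$ by intersecting triples of polytopes. Halfspace reporting finds the facets through each point, the polytopes containing it, and the entries of its tables. Nets are sampled and then checked at the vertices of the polytope they define, stopping and resampling if a vertex violates too much weight. This certifies $(*)$, since every point of that polytope is a convex combination of four vertices. Each table is built by brute force in time $O^*(1)$. The size bound follows because every $A_t(l,i)$ is a subset of $S_l$. □

The query never locates $x$ in a subdivision of a whole level. It keeps only four stored points that surround $x$.

**Lemma 7.** *A query takes time $O(\log n)$.*

**Proof:** Let $\rho(l)$ be the least rank of a violated halfspace found so far in $S_l$, initially $m+1$. At level $t$, call track $(l,i)$ *active* if $l\ge t$ and $i<\rho(l)$. We maintain a set $Y$ of at most four points of $W_0\cup\dots\cup W_t$ such that
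$$x\in\operatorname{conv}Y,\qquad Y\subseteq C_t(a)\ \text{ for every active track }a .$$
At level $0$ we take the vertices of $B$.

To move from level $t-1$ to level $t$, locate $x$ in the level $t$ table of each $v\in Y$. Replace $\rho$ by its componentwise minimum with the vectors of item 1.

Now $x\in C_t(a)$ for every active track $a=(l,i)$. Otherwise $x$ would violate a facet of $C_t(a)$, and so would some $v\in Y$. Since $v\in C_{t-1}(a)$, this facet is an entry of the table of $v$, and we would have set $\rho(l)\le i$.

Next consider each $v\in Y$. If no entry of its table belongs to an active track, then $v$ lies in all active polytopes and we keep it. Otherwise let $(a,F)$ be the first active entry in the order of item 2. We find it by binary search, because a prefix contains an active entry exactly when $\pi(l)<\rho(l)$ for some $l$.

The crossing point $u$ of this entry lies in every active polytope: facets violated by $v$ are crossed no earlier than $u$, and the other facets are satisfied by both $x$ and $v$. In particular $u\in F$. We replace $v$ by the points of item 3, which also lie in every active polytope.

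Moving points of $Y$ toward $x$ keeps $x$ in their convex hull. Hence $x$ lies in the hull of the at most twelve resulting points. By Carathéodory's theorem we can select four of them in constant time, which restores the invariant.

After level $l$, either $\rho(l)=1$ or track $(l,\rho(l)-1)$ is active. In both cases $x$ satisfies every halfspace of $S_l$ of rank below $\rho(l)$. So $\rho(l)$ is correct, and it does not change again.

The vectors have $O(m\log m)=O(\log n)$ bits. Packed into words, they can be compared and minimized componentwise in constant time. Each level therefore costs $O(\log b)$, for a total of $O(\log n)$.

To output the halfspaces, we save the successive vectors $\rho$ and the faces visited. For each $l$, binary search finds the level at which $\rho(l)$ reached its final value, and one of the four faces at that level names the halfspace. This takes time $O(m\log m)$. □

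## 5 Dynamic Polyhedra

We now represent one polyhedron $P$ with center $o$. We begin with a hierarchy for a static set $S$ of at most $n$ constraints.

Some constraints of $S$ will be *pruned*. The others are *members* and receive ranks from $1$ to $m$. Let $R_i$ be the intersection of $B$ with the members of rank at most $i$, so that $R_0=B$. Each $R_i$ is triangulated, using its own vertices, into a linear number of tetrahedral *cells*.

A constraint *conflicts* with a cell if it is violated by a vertex of the cell. The *pocket* of a member $h$ of rank $i$ consists of the cells of $R_{i-1}$ that conflict with $h$. Let $D(h)$ be the set of members that conflict with some cell of this pocket. For a pruned constraint let $D(h)$ be empty.

**Lemma 8.** *In expected time $O^*(1+|S|)$ we can build such a hierarchy and its conflict lists, of total size $O^*(1+|S|)$, pruning at most $|S|/(4b)$ constraints. There is a bound $\lambda=O^*(1)$ such that, for every fixed $h\in S$,*
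$$\mathbf E\sum_{g\in D(h)}|D(g)|\le\lambda .$$

**Proof:** Let $p_i=b^{i-m}$, and let $\mu$ be a large constant times $mb\log n$. A constraint is a *candidate* until it is pruned or ranked. In stage $i=1,\dots,m$ we triangulate $R_{i-1}$ and list the candidates conflicting with each cell. We prune candidates that occur in more than $\mu$ lists. Each remaining candidate then receives rank $i$ independently with probability $p_i$. Since $p_m=1$, no candidate is left at the end.

With probability at least $1/2$, the following two bounds hold for all $i<m$.

- There are $O(p_i|S|+\log n)$ members of rank at most $i$. This is a Chernoff bound.
- Each vertex of $R_i$ violates $O(\log n/p_i)$ candidates. This is trivial for $i=0$. For $i>0$, points determine only $O(n^3)$ sets of violated candidates, and stage $i$ misses a set of size $c\ln n/p_i$ with probability at most $n^{-c}$.

We restart as soon as either bound fails. In a successful attempt the lists of stage $i+1$ have total size
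$$O\big((p_i|S|+\log n)\min\{|S|,\log n/p_i\}\big)=O(|S|\log n).$$
So $O(m|S|\log n/\mu)\le|S|/(4b)$ constraints are pruned. The lists are computed by halfspace reporting within the stated time.

If $h$ receives rank $i$, then $D(h)$ lies in the union $L_i(h)$ of at most $\mu$ lists. This union has size at most $\lambda_i=O(\mu\log n/p_{i-1})$ and is fixed before the random choices of stage $i$. Given the earlier stages, for $g\ne h$ in $L_i(h)$, the probability that $h$ gets rank $i$ and $g$ gets rank $j$ is at most $p_ip_j$.

Put $\sigma=\sum_ip_i\lambda_i=O(m\mu b\log n)$. Counting a failed attempt as zero, the expectation in the lemma is at most $\sigma^2+\sigma$, where the second term accounts for $g=h$. Conditioning on success at most doubles it. □

Following the logarithmic method [5], we keep $m$ *slots*, each with one hierarchy. Between updates, every current constraint is *live* in exactly one slot, of which it is a member. A slot may also have members that have been deleted or have moved elsewhere.

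A clock controls rebuilding, and at most one constraint is inserted per tick. At tick $\tau$, let $t\le m$ be largest such that $b^{t-1}$ divides $\tau$. We collect the new constraint, if any, and the live constraints of slots $1,\dots,t$, and apply lemma 8 to them. The members become the live constraints of slot $t$. The pruned constraints are passed to slot $t-1$ and treated in the same way, and so on downward.

Slot $l$ always receives at most $2b^l$ constraints. This is clear for $l=m$. For $l<m$, the last rebuilding of slot $l+1$ passed down at most $b^l/2$ constraints, and fewer than $b^l$ ticks have occurred since. Slot $1$ prunes at most $1/2$ of a constraint, that is, none. We store the ranked members of the slots as the sets $S_l$ of section 4.

Each slot also has a point set $V$, initially the vertices of its polytope $R_m$. Its *hull* is $Q=\operatorname{conv}V$. Initially no member is *marked*. To delete a constraint $h$, we make it no longer live, and do the following in every slot of which it is a member.

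1. Add the vertices of the cells in the pocket of $h$ to $V$.
2. Mark every member of $D(h)$.
3. For each newly marked $g$, *evict* the members of $D(g)$ that are still live in this slot.

Evicted constraints remain members of the slot but cease to be live there. We then reinsert them, one per tick. Every update ends with $\Lambda=\lceil4m\lambda\rceil$ idle ticks, at which nothing is inserted.

The set $V$ only grows during the life of a hierarchy, and it has $O(m(1+|S|))\le n^2$ points. We divide it into $m$ static *groups* by the same rebuilding scheme, without pruning, using a private clock that ticks once per added point. Each group is preprocessed by lemma 5.

We also store the groups in a private copy of the structure of section 4. There a point $v$ is represented by the halfspace $\{p:(v-o)\cdot p\le1\}$ with rank $1$, and the bounding tetrahedron contains $[-1,1]^3$. Adding a point to $V$ takes expected amortized time $O^*(1)$.

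**Lemma 9.** *The representation has size $O^*(n)$. Starting with no constraints, any $N$ updates chosen independently of the random bits take expected time $O^*(N)$.*

**Proof:** The size follows from lemmas 5, 6 and 8. Over the life of a hierarchy, each conflict list needs to be scanned only once for marking and once for eviction, and each vertex joins $V$ at most once. We charge this work to the construction of the hierarchy. Rebuilding slots $1,\dots,t$ then costs $O^*(b^t)$ expected time and happens at most once per $b^{t-1}$ ticks. So it suffices to show that the number $T$ of ticks has expectation $O^*(N)$. Note that $T$ is bounded, since a deletion evicts at most $n$ constraints.

A slot with $b^{l-1}<\Lambda$ has at most $2b\Lambda$ members, which bounds its evictions per deletion.

In any other slot, a hierarchy lives for $b^{l-1}$ ticks. Because of the idle ticks, it can be affected only by the next $2b^{l-1}/\Lambda$ deletions of the update sequence. These deletions are determined before its random choices are made. By lemma 8 it causes at most $2\lambda b^{l-1}/\Lambda$ expected evictions, conditioned on everything before its construction. At most $T/b^{l-1}$ hierarchies are built in this slot. Summing over slots,
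$$\mathbf E\,T\le(\Lambda+1)N+2mb\Lambda N+\frac{2m\lambda}{\Lambda}\,\mathbf E\,T .$$
The last coefficient is at most $1/2$, so $\mathbf E\,T=O^*(N)$. □

For $x\in B$, lemma 7 returns a violated member of least rank from every slot that has one. We say that the slot *flags* $x$ if this member exists and is unmarked. All flags for one polyhedron are found in time $O(\log n)$.

Lemma 1 requires a flagged point to lie outside a convex set over which we can optimize. The separate marking and eviction steps are there to ensure this.

**Lemma 10.** *Between updates, every slot has the following properties.*

*(a) $P\cap B\subseteq Q$.*

*(b) If the slot flags $x$, then $x\notin Q$.*

*(c) If the slot does not flag $x\in B$, then $x$ satisfies all constraints live in it.*

**Proof:** Suppose that $x\in B$ violates some member, and let $h$ be a violated member of least rank $i$. Then $x$ lies in a cell of $R_{i-1}$. Every member violated by $x$ conflicts with this cell. So the cell is in the pocket of $h$, and all members violated by $x$ belong to $D(h)$.

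For (a), let $x\in P\cap B$. If $x$ violates no member, then $x\in R_m\subseteq Q$. Otherwise $h$ must have been deleted, and the vertices of the cell containing $x$ are in $V$.

For (b), the vertices of $R_m$ violate no member, and the points added to $V$ violate only marked members. An unmarked member therefore contains $Q$.

For (c), either $x$ violates no member, or the returned member $h$ is marked. In the latter case no member of $D(h)$ is still live in the slot. □

In particular, a point of $B$ lies in $P$ exactly when no slot flags it.

## 6 Several Polyhedra

We do not know the facets of the hulls $Q$, so we optimize over them in the dual, where their points become constraints.

**Lemma 11.** *Given $O(1)$ hulls, from the same or different polyhedra, we can find the optimum over their intersection, or report that it is empty, in expected time $O(\log n\log^3m)$.*

**Proof:** Let the hulls be $Q_j=\operatorname{conv}V_j$, with centers $o_j$, and let the objective be to maximize $c\cdot x$. Put $\tilde c=c+(\eta,\eta^2,\eta^3)$, where $\eta>0$ is infinitesimal relative to all numbers so far. Maximizing $\tilde c\cdot x$ performs the lexicographic tie breaking. The dual program is
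$$\text{minimize }\sum_j\beta_j\quad\text{subject to}\quad\sum_ja_j=\tilde c,\qquad a_j\cdot v\le\beta_j\ \ (v\in V_j).$$
It is feasible and has $O(1)$ variables.

Since $Q_j$ contains the unit ball around $o_j$, the inequalities $\|a_j\|_\infty\le\beta_j-a_j\cdot o_j$ are redundant. We include them in the domain, along with the equations. We also bound all variables by a final symbol $\Omega'$, infinitely large relative to everything else.

By duality, the optimal value depends on $\Omega'$ exactly when the hulls have empty intersection. Otherwise it equals $c\cdot x+\eta x_1+\eta^2x_2+\eta^3x_3$ for the desired optimum $x$, and we read $x$ from the coefficients.

Each of the $O(m)$ groups of the sets $V_j$ defines a polyhedron in the dual variables. We apply lemma 1 to these polyhedra. An optimization over $O(1)$ of them is a hull program, and takes expected time $O(\log n\log^2m)$ by lemma 5.

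The test flags exactly the violated groups. If $\beta_j=a_j\cdot o_j$, then $a_j=0$ and no point of $V_j$ is excluded. Otherwise $p=a_j/(\beta_j-a_j\cdot o_j)$ lies in $[-1,1]^3$, and $v$ is excluded exactly when $(v-o_j)\cdot p>1$. So lemma 7 finds all violated groups in time $O(\log n)$.

The groups containing a basis serve as the fixed set of lemma 1. After $O(\log m)$ expected rounds we have an optimum of a relaxation that violates no group, and this is the dual optimum. □

**Lemma 12.** *We can optimize over $k$ dynamic polyhedra, or report that their intersection is empty, in expected time $O\big((k+\log^3m)\log(km)\log n\big)$.*

**Proof:** Apply lemma 1 to the hulls of all $km$ slots. Use lemma 11 for the optimizations and the flags of section 5 as the test. A test takes time $O(k\log n)$, and by lemma 10(b) it flags only hulls that miss the tested point.

Fix a basis of the actual linear program, and consider the at most four slots in which its constraints are live. By lemma 10(a), the optimum $x$ of any subfamily of hulls is the optimum of a relaxation. If any slot flags $x$, then $x$ is infeasible and therefore violates a basis constraint. By lemma 10(c), one of our four slots flags it. So lemma 1 applies.

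If it finds hulls with empty intersection, the program is infeasible by lemma 10(a). Otherwise it finds the optimum of a relaxation with no flags. This point is feasible by lemma 10(c), and hence optimal. □

Clarkson's other sampling algorithm [11] now removes the extra logarithm from the term in $k$.

**Theorem 1.** *Let $b$ be an integer with $\log n\le b\le n$, and let $m=\lceil2\log n/\log b\rceil$. A polyhedron in $\mathbf R^3$ with at most $n$ constraints can be maintained in space $n\,b^{O(1)}$. Insertions and deletions chosen independently of the random bits take expected amortized time $b^{O(1)}$. Given any $k$ polyhedra maintained in this way, we can optimize a linear function over their intersection, or report that it is empty, in expected time*
$$O\big((k+\log^4m)\log n\big).$$

**Proof:** The space and update bounds are those of lemma 9.

For a query, start with an empty family $G$. Draw $\lceil\sqrt k\rceil$ polyhedra uniformly, and use lemma 12 to optimize over them together with $G$. Stop if this program is infeasible. Otherwise find all polyhedra that miss its optimum, in time $O(k\log n)$. If there are none, stop. If there are at most $8\sqrt k$, add them to $G$. Repeat.

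By the sampling bound, the expected number of violated polyhedra is at most $4\sqrt k$. So each round stops or enlarges $G$ with probability at least $1/2$. Each enlargement adds a new member of a fixed basis, and so there are at most four enlargements. Thus there are $O(1)$ expected rounds, each applying lemma 12 to $O(\sqrt k)$ polyhedra. The total expected time is
$$O\big(k\log n+(\sqrt k+\log^3m)(\log k+\log m)\log n\big).$$
Finally, $\sqrt k\log m\le k+\log^2m$ and $\log k\log^3m\le\log^4k+\log^4m$, which gives the stated bound. □

The choices $b=\lceil\log n\rceil$ and $b=\lceil n^\delta\rceil$, for a small constant $\delta>0$, give the results of section 1.1.

**Corollary 1.** *Under the assumptions of theorem 1, queries on $k$ polyhedra take expected time $O(k\log n+\log n\,(\log\log n)^4)$, with expected amortized update time $\log^{O(1)}n$ and space $n\log^{O(1)}n$ per polyhedron.* □

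**Corollary 2.** *Under the same assumptions, for any fixed $\epsilon>0$, queries take expected time $O(k\log n)$, with expected amortized update time $O(n^\epsilon)$ and space $O(n^{1+\epsilon})$ per polyhedron.* □

## 7 Conclusions

Up to an additive term of $O(\log n\,(\log\log n)^4)$, we can optimize over $k$ fully dynamic polyhedra in the $O(k\log n)$ time it takes to test one point against $k$ static polyhedra in turn.

Several questions remain. We do not know whether the additive term can be reduced to $O(\log n)$ while updates stay polylogarithmic. Two of its factors of $\log\log n$ come from reweighting and two from lemma 5. It would also be useful to bring the update time and space close to those of [9], and to remove the randomization and amortization. Finally, our use of duality in lemma 11 is specific to linear objectives, so problems such as the smallest enclosing circle would need a further argument.
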